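# Limits of performance bounds for adaptive MPC: a second-order example with arbitrarily slow convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive model predictive control regulates an uncertain system using a prediction model that is estimated online. For noise-free linear systems and a least-mean-squares estimate projected onto the prior parameter set, the infinite sum of quadratic stage costs is known to be bounded a priori. This work shows that the bound extends to no stronger cost: if the squared state is multiplied by any unbounded weight that is nondecreasing in time and nonincreasing in the state norm, the closed-loop cost can be infinite. The proof uses one plant with two states, two inputs and three unknown parameters. It covers every prediction horizon and also projected recursive least squares. With a diagonal terminal weight, an open set of initial states and estimates gives $\sum_k\|x_k\|^q=\infty$ for all $0<q<2$. With a non-diagonal terminal weight, any given sequence tending to zero is exceeded infinitely often by the remaining cost of some trajectory. The plant has its poles on the unit circle, and the parameter set contains models that are stabilizable but not controllable.

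## I. Introduction

Adaptive model predictive control (MPC) combines constraint handling with online identification. In the scheme of Lorenzen, Cannon and Allgöwer [1], a tube enforces the constraints for all unfalsified parameters, and the cost is predicted with a projected least-mean-squares (LMS) estimate. Moreno-Mora, Beckenbach and Streif [2] studied a noise-free version. They bounded its quadratic infinite horizon (IH) cost in terms of the optimal cost and the initial parameter error. Bounds on cumulative squared errors are also available for nonlinear systems [3], most recently in [4]. For Lipschitz economic costs, [5] gives a transient bound that grows with the square root of time.

These results do not say how fast the cost accrues. With a known model, linear MPC converges exponentially, so the sum of the state norms and polynomially time-weighted costs are finite as well. One may therefore expect the bound of [2] to extend to some stronger cost, or at least each trajectory to obey some common convergence rate with its own constant.

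The closest negative results concern uniformity over initial conditions. Miller [6, Rem. 2] showed that a classical gradient estimator precludes a uniform exponential bound, using a family of initial states that tend to zero. Jenkins et al. [7] showed that model reference adaptive systems need not be exponentially stable in the large. A related question is whether the limit estimate is stabilizing. Krstić [8] obtained generic positive results for a class of adaptive stabilizers, and Townley [9] gave an example with a generically destabilizing estimate. To the author's knowledge, it has not been determined whether individual trajectories of LMS-based adaptive MPC decay faster than square summability requires.

This work shows that they need not. Sec. II recalls the scheme and specifies an example that satisfies all assumptions of [2]. Sec. III proves that logarithmic weights already make the cost infinite on an open set of initial conditions (Thm. 1). It then proves that, for another terminal weight, convergence is arbitrarily slow (Thm. 2). This characterizes the monotone weights under which the cost is always finite (Cor. 1). Sec. IV discusses the scope of the example.

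Two classical ideas enter the construction: the turn-off of an adaptive controller whose estimated input gain is small [10], and the slow manifold expansion of adaptive systems [11]. Here two input channels are turned off alternately, infinitely often, and a parity argument controls how long each turn-off lasts.

*Notation.* The $i$-th entry of a vector is $[x]_i$. The Euclidean norm is $\|x\|$, and $\|x\|_S^2=x^\top Sx$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$, and $\{i,j\}=\{1,2\}$ throughout. The positive constants $c,C$ may change from line to line. They depend only on the design parameters $N,\mu,\nu,\kappa$ introduced below, as do the constants in $O(\cdot)$.

## II. Problem setup and preliminaries

Consider the system
$$x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k,\qquad (x_k,u_k)\in\mathbb Z,$$
where $\mathbb Z$ is a compact polytope with the origin in its interior.

**Assumption 1.** The matrices $A(\theta),B(\theta)$ are affine in $\theta$, and $\theta^*$ belongs to a known polytope $\Theta\subset\mathbb R^p$.

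### A. Parameter estimation

The membership set $\Theta_k$ consists of all $\theta\in\Theta$ that reproduce the transitions observed up to time $k$. Let $D_k$ be the Jacobian of $A(\theta)x_k+B(\theta)u_k$ with respect to $\theta$. The prediction error is
$$\tilde x_k=x_{k+1}-A(\hat\theta_k)x_k-B(\hat\theta_k)u_k=D_k(\theta^*-\hat\theta_k).$$
Starting from $\hat\theta_0\in\Theta$ and $\Sigma_0=\mu I$, the point estimate is updated by
$$\begin{aligned}\Sigma_{k+1}^{-1}&=\Sigma_k^{-1}+\nu D_k^\top D_k,\\ \hat\theta_{k+1}&=\arg\min_{\theta\in\Theta}\big\|\theta-\hat\theta_k-\Sigma_{k+1}D_k^\top\tilde x_k\big\|_{\Sigma_{k+1}^{-1}}.\end{aligned}\tag{1}$$
For $\nu=0$ this is the LMS estimator of [2]. For $\nu=1$ it is projected recursive least squares. The gain $\mu>0$ is called *admissible* if $1/\mu$ exceeds the supremum of $\|D_k\|^2$ over $(x_k,u_k)\in\mathbb Z$.

### B. Adaptive MPC

Let $Q,R\succ0$, let $K$ be a feedback gain, and write $A_{cl}(\theta)=A(\theta)+B(\theta)K$.

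**Assumption 2.** The terminal weight $P\succ0$ satisfies $A_{cl}(\theta)^\top PA_{cl}(\theta)+Q+K^\top RK\preceq P$ for all $\theta\in\Theta$.

**Assumption 3.** There are a polytope $\mathbb X_0$ and a nonempty polyhedron $\mathbb X_f$ of pairs $(z,\alpha)$, $\alpha\ge0$, with the following property. For all $(z,\alpha)\in\mathbb X_f$ and $\theta\in\Theta$, one has $(x,Kx)\in\mathbb Z$ on $z+\alpha\mathbb X_0$, and $A_{cl}(\theta)(z+\alpha\mathbb X_0)\subseteq z^++\alpha^+\mathbb X_0$ for some $(z^+,\alpha^+)\in\mathbb X_f$.

At time $k$, the controller minimizes
$$\sum_{l=0}^{N-1}\big(\|\hat x_l\|_Q^2+\|K\hat x_l+v_l\|_R^2\big)+\|\hat x_N\|_P^2,\tag{2}$$
where $\hat x_0=x_k$ and $\hat x_{l+1}=A_{cl}(\hat\theta_k)\hat x_l+B(\hat\theta_k)v_l$. The decision variables are $v_0,\dots,v_{N-1}$ and a tube $\mathbb X_{l|k}=z_l+\alpha_l\mathbb X_0$ with $\alpha_l\ge0$. The constraints are $x_k\in\mathbb X_{0|k}$, $(z_N,\alpha_N)\in\mathbb X_f$, and
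$$(x,Kx+v_l)\in\mathbb Z,\qquad A_{cl}(\theta)x+B(\theta)v_l\in\mathbb X_{l+1|k}$$
for all $x\in\mathbb X_{l|k}$, $\theta\in\Theta_k$ and $l<N$. The applied input is $u_k=Kx_k+v_0$.

Under Asm. 1–3, with $\nu=0$, an admissible gain and initial feasibility, [2, Thm. 1] states that
$$\sum_{k=0}^\infty\big(\|x_k\|_Q^2+\|u_k\|_R^2\big)\le\alpha_VV_\infty(x_0)+\alpha_f+\alpha_\Delta+a(\|\theta^*-\hat\theta_0\|,\mu).\tag{3}$$
Here $V_\infty$ is the optimal IH cost, and the other quantities can be computed a priori. Only the finiteness of this sum is used below, and only in Cor. 1.

### C. The example

For $\theta\in\mathbb R^3$ define the linear functions
$$\begin{aligned}a_1&=[\theta]_1-[\theta]_2+[\theta]_3,& b_1&=[\theta]_1+2[\theta]_2,\\ a_2&=-[\theta]_1-[\theta]_2+[\theta]_3,& b_2&=-[\theta]_1+2[\theta]_2.\end{aligned}$$
Let
$$A(\theta)=\operatorname{diag}(a_1,-a_2),\qquad B(\theta)=\operatorname{diag}(b_1,-b_2),$$
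$$\Theta=\{\theta:\ 0\le b_l\le2,\ |a_l-b_l/2|\le3/4,\ l=1,2\},\qquad\theta^*=(0,\tfrac12,\tfrac32).$$
The true parameter lies in the interior of $\Theta$. With $\sigma_1=1$ and $\sigma_2=-1$, the plant is
$$[x_{k+1}]_l=\sigma_l\big([x_k]_l+[u_k]_l\big),\qquad l=1,2.$$
The remaining data are $\mathbb Z=[-1,1]^4$, $\mathbb X_0=[-1,1]^2$, $\mathbb X_f=\{(z,\alpha):\alpha\ge0,\ \|z\|_\infty+\alpha\le1\}$, and
$$Q=R=I,\qquad K=-\tfrac12I,\qquad P=\begin{bmatrix}4&\kappa\\\kappa&4\end{bmatrix},\qquad\kappa\in\{0,\tfrac14\}.$$
The horizon $N\ge1$, the gain $\mu>0$ and $\nu\in\{0,1\}$ are arbitrary but fixed.

## III. Limits of closed-loop IH performance bounds

The argument has three parts. First, the closed loop is computed on the faces $b_1=0$ and $b_2=0$ of $\Theta$. Next, one passage of the estimate along a face is analyzed. Finally, such passages are chained together.

Use the scaled state $\xi=\sqrt{2\mu/5}\,x$ and the estimator state $\vartheta=(\hat\theta,\Sigma)$, with $\Sigma$ symmetric. The functions $b_l$ act on the first component of $\vartheta$. Put $\theta^\circ=(0,0,\frac12)$ and $\vartheta^\circ=(\theta^\circ,\mu I)$. At $\theta^\circ$ one has $a_1=a_2=\frac12$ and $b_1=b_2=0$. Near this point, $\Theta$ coincides with the wedge $\{b_1\ge0,\ b_2\ge0\}$. Define
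$$\mathcal U=\{(\vartheta,\xi):\|\vartheta-\vartheta^\circ\|\le r,\ \|\xi\|\le r\}.$$

**Proposition 1.** The example satisfies Asm. 1–3. For sufficiently small $r\in(0,1]$ and each $i$, there are smooth functions $f(\vartheta)$, $g(\vartheta)$ and $F(\vartheta,\xi)$ on $\mathcal U$ such that the following holds, with $\lambda=1-b_jf$.

(i) If $(\vartheta,\xi)\in\mathcal U$ and $\hat\theta\in\Theta$, the MPC problem is feasible. The successor $(\vartheta^+,\xi^+)$ is continuous in $(\vartheta,\xi)$, does not depend on the membership set, and satisfies $\|\vartheta^+-\vartheta\|\le C\|\xi\|^2$.

(ii) If in addition $b_i(\vartheta)=0$, then
$$[\xi^+]_i=\sigma_i[\xi]_i,\qquad[\xi^+]_j=\sigma_j\big(\lambda[\xi]_j+b_jg\,[\xi]_i\big).\tag{4}$$
In this case, if $b_j(\vartheta+F)\ge0$, then $\vartheta^+=\vartheta+F$ and $b_i(\vartheta^+)=0$. Otherwise $b_j(\vartheta^+)=0$.

(iii) One has $f\ge\frac14$, $|g|\le f/2$ and $|b_jf|\le\frac14$. If $\kappa=0$, then $g\equiv0$. If $\kappa=\frac14$, then $g$ has no zero.

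(iv) One has $F=G+O(\|\xi\|^4)$, where $G$ is smooth and homogeneous quadratic in $\xi$. Moreover,
$$\big|b_j(F)-[\xi]_j^2+3[\xi]_i^2\big|\le\tfrac12\|\xi\|^2,\tag{5}$$
and the same inequality holds for $G$.

*Proof.* On $\Theta$, the matrix $A_{cl}(\theta)$ is diagonal with entries of modulus at most $\frac34$. The eigenvalues of $P$ lie in $[\frac{15}4,\frac{17}4]$. Hence Asm. 2 follows from $\frac9{16}\cdot\frac{17}4+\frac54<\frac{15}4$. Asm. 3 holds with $(z^+,\alpha^+)=(0,1)$, and Asm. 1 is clear.

If $x\in\mathbb X_0$, $\theta\in\Theta$ and $\|v_l\|_\infty\le\frac1{16}$, then
$$\|A_{cl}(\theta)x+B(\theta)v_l\|_\infty\le\tfrac78,\qquad\|Kx+v_l\|_\infty\le\tfrac9{16}.\tag{6}$$
So every such sequence $v$ is feasible with the tube $z_l=0$, $\alpha_l=1$. The cost (2) is strictly convex in $v$, and its unconstrained minimizer is linear in $x$ and continuous in $\hat\theta$. For small $x$ the MPC input is therefore
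$$u=-(I+B^\top HB)^{-1}B^\top HAx.\tag{7}$$
Here $A,B$ are evaluated at $\hat\theta$, and $H=H_{N-1}$ is given by $H_0=P$ and
$$H_{l+1}=I+A^\top H_lA-A^\top H_lB(I+B^\top H_lB)^{-1}B^\top H_lA.$$
The matrix $H$ is smooth in $\hat\theta$, satisfies $H\succeq I$, and is diagonal if $\kappa=0$. At $\theta^\circ$, its off-diagonal entry is $H_{12}=(-\frac14)^{N-1}\kappa$.

If $b_i=0$, then (7) gives $[u]_i=0$ and $[u]_j=-b_j(f[x]_j-g[x]_i)$, where
$$f=\frac{H_{jj}a_j}{1+H_{jj}b_j^2},\qquad g=\frac{H_{12}a_i}{1+H_{jj}b_j^2}.$$
This proves (4). At $\theta^\circ$ one has $f\ge\frac12$ and $g=H_{12}/2\in[-\frac18,\frac18]$, so (iii) holds for small $r$.

Let $d=\Sigma^+D^\top D(\theta^*-\hat\theta)$ be the increment in (1) before projection. At $\theta^\circ$ the input vanishes, and the rows of $D$ are $\sigma_l[x]_l\nabla a_l^\top$. Since $a_l(\theta^*-\theta^\circ)=\frac12$,
$$d=\tfrac54\big([\xi]_1^2\nabla a_1+[\xi]_2^2\nabla a_2\big)+O(r\|\xi\|^2)\quad\text{on }\mathcal U.$$
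The projection is nonexpansive in its own norm and continuous in the point and the weight. This proves (i).

The relevant inner products are
$$\nabla a_i^\top\nabla b_i=-1,\quad\nabla a_j^\top\nabla b_i=-3,\quad\|\nabla b_i\|^2=5,\quad\nabla b_i^\top\nabla b_j=3.$$
Consequently, for small $r$ and either choice of $i$,
$$b_i(d)=-\tfrac54\big([\xi]_i^2+3[\xi]_j^2\big)+O(r\|\xi\|^2)\le-\|\xi\|^2.\tag{8}$$
If $b_i(\hat\theta)=0$, the projection of $\hat\theta+d$ onto the half-space $\{b_i\ge0\}$ is thus $\hat\theta+d'$, where
$$d'=d-\frac{b_i(d)}{\nabla b_i^\top\Sigma^+\nabla b_i}\,\Sigma^+\nabla b_i.$$
Define $F=(d',\Sigma^+-\Sigma)$ by these formulas on all of $\mathcal U$. If $b_j(\hat\theta+d')\ge0$, then $\hat\theta+d'$ lies in $\Theta$ and equals $\hat\theta^+$. Otherwise the constraint $b_j\ge0$ is active at $\hat\theta^+$, since convexity would else force $\hat\theta^+=\hat\theta+d'$. This completes (ii).

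The function $F$ is smooth, even in $\xi$, and zero at $\xi=0$. Let $G$ be its quadratic Taylor term in $\xi$. By (8),
$$b_j(d')=b_j(d)-\big(\tfrac35+O(r)\big)b_i(d)=[\xi]_j^2-3[\xi]_i^2+O(r\|\xi\|^2).$$
This gives (5) for $F$. Scaling $\xi$ to zero gives it for $G$. ∎

Fix such an $r$. On the face $b_i=0$, channel $i$ is turned off and its amplitude is frozen. By (5), the controlled channel pushes the estimate away from the other face, and the frozen channel pulls it back. The smaller the frozen amplitude, the longer the return takes.

To quantify this, let $0<\delta\le\frac18$ and $M\ge3$. Call $(\vartheta,\xi)$ an *$i$-start*, with amplitudes $y=|[\xi]_j|$ and $\varepsilon=|[\xi]_i|$, if
$$b_i(\vartheta)=0,\qquad0<b_j(\vartheta)<y,\qquad\varepsilon<\delta y,\qquad\|\vartheta-\vartheta^\circ\|+My<r.\tag{9}$$
For a trajectory with an $i$-start at time $0$, the *landing time* $T\le\infty$ is the first time with $b_j(\vartheta_T)=0$. The times $0\le k\le T$ form a *sweep*. The landing is *exact* if $b_j\big(\vartheta_{T-1}+F(\vartheta_{T-1},\xi_{T-1})\big)=0$.

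**Lemma 1.** For all sufficiently small $\delta$ and sufficiently large $M$, every sweep from an $i$-start has the following properties, with $c,C$ independent of $\delta$ and $M$.

(a) The sweep stays in $\mathcal U$, with $\|\xi_k\|\le2y$ and $\sum_{k\le T}\|\xi_k\|^2\le Cy$. One has $b_i(\vartheta_k)=0$ for $k<T$. The time $T$ is finite if and only if $\varepsilon>0$.

Now suppose $\varepsilon>0$, and put $w_k=[\xi_k]_j/[\xi_k]_i$.

(b) There are at least $cy/\varepsilon^2$ consecutive times $k<T$ with $\varepsilon\le\|\xi_k\|\le2\varepsilon$.

(c) The state at time $T+1$ is a $j$-start with amplitudes $y'\in[\varepsilon/2,\varepsilon]$ and $\varepsilon'=|w_T|\varepsilon$.

(d) If $\kappa=0$, then $0<|w_T|\le C\exp(-cy^2/\varepsilon^2)$.

(e) If $\kappa=\frac14$ and the landing is exact, then
$$-\operatorname{sgn}(g)\,w_T\ge c\varepsilon^2-C\big(\varepsilon^3+\exp(-cy^2/\varepsilon^2)\big).$$

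The proof is given in the appendix. By (a) and (c), a trajectory from a start splits into sweeps, and $y$ shrinks by a factor of at least $8$ from one sweep to the next. The trajectory therefore stays in $\mathcal U$, has finite quadratic cost, and satisfies
$$b_1(\vartheta_k)\,b_2(\vartheta_k)=0\quad\text{for all }k.\tag{10}$$

**Theorem 1.** Consider the example with $\kappa=0$. There is a nonempty open set of initial conditions $(x_0,\hat\theta_0)\in\mathbb R^2\times\operatorname{int}\Theta$ for which the MPC problem is always feasible, the quadratic cost is finite, and, for every $\gamma>\frac12$,
$$\sum_k\|x_k\|^2\log^\gamma(1+k)=\infty,\qquad\sum_k\|x_k\|^2\log^\gamma\big(1+1/\|x_k\|\big)=\infty.$$
In particular, $\sum_k\|x_k\|^q=\infty$ for all $0<q<2$. The initial states can be taken arbitrarily small.

*Proof.* Take $\hat\theta_0=\theta^\circ$ and a small $\xi_0$ with $0<|[\xi_0]_1|<\delta|[\xi_0]_2|$. By (4) and (5), the state at time $1$ is a $1$-start with $\varepsilon>0$.

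The same holds for all nearby initial conditions with $\hat\theta_0\in\Theta$. Indeed, the strict inequalities persist by continuity. By (8), so does $b_1(\hat\theta_0+d)<0$. Hence $\hat\theta_1$ lies on the boundary of $\Theta$, and $b_2(\hat\theta_1)>0$ forces $b_1(\hat\theta_1)=0$. These initial conditions contain a nonempty open subset of $\mathbb R^2\times\operatorname{int}\Theta$.

By Lemma 1(c) and (d), each such trajectory has infinitely many sweeps, with amplitudes $y_n$ and $\varepsilon_n>0$. Put $\rho_n=y_n/\varepsilon_n>1/\delta$. The same two items give $\rho_{n+1}\ge c\exp(c\rho_n^2)$. For small $\delta$, after decreasing $c$,
$$\rho_{n+1}\ge\exp(c\rho_n^2)\ge2\rho_n,\qquad y_{n+1}\ge\frac{y_n}{2\rho_n}.\tag{11}$$

Apply Lemma 1(b) to sweep $n+1$. It supplies at least $cy_{n+1}/\varepsilon_{n+1}^2\ge c\rho_{n+1}^2$ consecutive times with
$$\varepsilon_{n+1}\le\|\xi_k\|\le2\varepsilon_{n+1}\le2/\rho_{n+1}.$$
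For large $n$, both logarithms in the theorem are at least $c\rho_n^2$ on the second half of these times. Up to a positive factor independent of $n$, this half contributes to either series at least
$$y_{n+1}\rho_n^{2\gamma}\ge t_n/2,\qquad t_n:=y_n\rho_n^{2\gamma-1}.$$
By (11), $t_{n+1}/t_n\ge\rho_{n+1}^{2\gamma-1}/(2\rho_n^{2\gamma})\to\infty$. Hence both series diverge. ∎

For $\kappa=0$, the next frozen amplitude is tiny but never zero. For $\kappa=\frac14$, it can be steered through zero by the initial state, and this removes every limit on the length of the next sweep.

Let $\kappa=\frac14$. Fix a small $y_0>0$ and put $\hat\theta_0=\theta^\circ+\frac{y_0}8(-2,1,0)$. Consider the initial states
$$\xi_0=(\tau,y_0),\qquad\tau\in\mathcal I=(-\delta y_0,\delta y_0).$$
All of them give $1$-starts. So (10) holds for every $\tau$, and each $(\vartheta_k,\xi_k)$ is continuous in $\tau$. For $L\ge1$ define
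$$E_L=\sum_{k\ge L,\ \|x_k\|<1/L}\|x_k\|^2.$$
This is the cost incurred both late and close to the origin. It is lower semicontinuous in $\tau$, being a sum of nonnegative lower semicontinuous terms.

Call $\tau\in\mathcal I$ *critical* if there are a time $k_*$, an index $i$, and a nonempty open interval $\mathcal J\subset\mathcal I$ with endpoint $\tau$ such that:

- at $\tau$, the state at time $k_*$ is an $i$-start with $\varepsilon=0$;
- on $\mathcal J$, the entry $[\xi_{k_*}]_i$ has no zero.

The point $\tau=0$ is critical, with $k_*=0$.

**Lemma 2.** Let $\tau$ be critical, with interval $\mathcal J$.

(a) There is $E>0$ such that, for every $L$, one has $E_L>E$ at all points of $\mathcal J$ sufficiently close to $\tau$.

(b) The interval $\mathcal J$ contains critical points arbitrarily close to $\tau$.

*Proof.* Shrink $\mathcal J$ toward $\tau$. By continuity and (10), the state at time $k_*$ is then an $i$-start with $\varepsilon>0$ throughout $\mathcal J$. As $\tau$ is approached, $\varepsilon\to0$ and $y\to y(\tau)>0$.

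The times supplied by Lemma 1(b) carry a cost of at least $cy$. Those before $L$ contribute $O(L\varepsilon^2)$, and all satisfy $\|x_k\|<1/L$ once $\varepsilon$ is small. This proves (a).

For (b), it suffices to find one critical point in $\mathcal J$, since $\mathcal J$ can be shrunk at will. Shrink it so that the right-hand side in Lemma 1(e) is positive. Let $T$ be the landing time of the sweep that begins at $k_*$, counted from time $0$. It is finite on $\mathcal J$ and tends to infinity at $\tau$. Define
$$\chi=\sigma_j^T[\xi_T]_j.$$

*The function $\chi$ is continuous.* Consider a point of $\mathcal J$ with $T=m$. There, $b_j(\vartheta_k)>0$ for $k_*\le k<m$, and $b_i(\vartheta_{m+1})>0$. These inequalities persist nearby, so (10) gives $T\in\{m,m+1\}$ nearby. Since $[\xi_{T+1}]_j=\sigma_j[\xi_T]_j$, in both cases
$$\chi=\sigma_j^{m+1}[\xi_{m+1}]_j,\tag{12}$$
which is continuous. If the landing at the given point is not exact, then $b_j(\vartheta_{m-1}+F)<0$ persists as well, and $T=m$ nearby.

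*Every large integer $m$ is an exact landing time.* For large $m$, the set $\{T>m\}$ is a nonempty, open, proper subset of $\mathcal J$. It therefore has a boundary point $\tau_m\in\mathcal J$. At $\tau_m$ one has $T\le m$, while $T>m$ at arbitrarily close points. By the preceding paragraph, $T(\tau_m)=m$ and the landing is exact.

*The function $\chi$ changes sign.* By (4) and $\sigma_i\sigma_j=-1$, at $\tau_m$ one has
$$\chi=\sigma_j^mw_m[\xi_m]_i=(-1)^m\sigma_i^{k_*}\,w_m\,[\xi_{k_*}]_i.$$
The last factor has constant sign on $\mathcal J$. By Lemma 1(e), $w_m$ has the sign of $-g$. Hence $\chi(\tau_m)$ and $\chi(\tau_{m+1})$ have opposite signs.

It follows that some component of $\{\chi>0\}$ has an endpoint $\tau'\in\mathcal J$, where $\chi(\tau')=0$. By Lemma 1(c), the state at time $T(\tau')+1$ is a $j$-start with frozen amplitude zero. By (12), the $j$-th entry at that time is nonzero on an interval adjacent to $\tau'$. Thus $\tau'$ is critical. ∎

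The main result follows from these two properties.

**Theorem 2.** Consider the example with $\kappa=\frac14$ and the initial estimate $\hat\theta_0$ fixed above. For every positive sequence $\eta_L\to0$, there are uncountably many initial states for which the MPC problem is always feasible, the quadratic cost is finite, and
$$\sum_{k\ge L,\ \|x_k\|<1/L}\|x_k\|^2>\eta_L\qquad\text{for infinitely many }L.$$

*Proof.* Let $\mathcal C$ be the closure in $\mathcal I$ of the set of critical points. It is nonempty and locally compact, and it has no isolated points by Lemma 2(b). The sets
$$\mathcal O_n=\bigcup_{L\ge n}\{\tau\in\mathcal I:E_L>\eta_L\}$$
are open. Given a critical point, take $E$ from Lemma 2(a) and choose $L\ge n$ with $\eta_L<E$. Lemma 2 then yields critical points in $\mathcal O_n$ arbitrarily close to the given one. Hence $\mathcal O_n\cap\mathcal C$ is dense in $\mathcal C$. By Baire's theorem, $\mathcal C\cap\bigcap_n\mathcal O_n$ is residual in $\mathcal C$ and therefore uncountable. ∎

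The condition $\eta_L\to0$ cannot be dropped, because the quadratic cost is finite. The next statement says how far the left-hand side of (3) can be strengthened.

**Corollary 1.** Let $\omega(k,s)\ge0$ be nondecreasing in $k\in\mathbb N_0$ and nonincreasing in $s>0$. Consider the LMS scheme with an admissible gain. The cost
$$\sum_{k:\,x_k\ne0}\omega(k,\|x_k\|)\,\|x_k\|^2$$
is finite for all problems satisfying Asm. 1–3 and all feasible initial conditions if and only if $\omega$ is bounded.

*Proof.* If $\omega$ is bounded, apply (3). Otherwise, monotonicity gives $\omega(L,1/L)\to\infty$. Apply Thm. 2 with $\eta_L=1/\max\{1,\omega(L,1/L)\}$. The tail of the weighted cost from time $L$ is at least $\omega(L,1/L)E_L$. This exceeds $1$ infinitely often, so the series diverges. ∎

## IV. Discussion of the example

The slow convergence is caused by the controller. The prestabilizing feedback $u=Kx$ alone satisfies the constraints from the same initial states and gives $\|x_k\|=2^{-k}\|x_0\|$. A longer horizon, a different gain $\mu$, or least squares in place of LMS does not help, since $N$, $\mu$ and $\nu$ were arbitrary.

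**Remark 1.** The construction uses poles on the unit circle and models in $\Theta$ with a vanishing input gain. The assumptions of [2] permit both. No divergence is claimed for generic plants. However, the partial sums in Thm. 1 are continuous in $(x_0,\hat\theta_0,\theta^*)$ near the trajectories constructed, because (7) applies there. Each series thus exceeds any given number on an open set of such triples. Excluding a null set of plants therefore does not restore a uniform bound.

**Remark 2.** As in [2], the estimate is projected onto $\Theta$. The example does not apply if the LMS estimate is projected onto the exact noise-free set $\Theta_k$. In that case every nonzero prediction error lowers the dimension of $\Theta_k$, so at most $p$ such errors occur.

This remedy is lost as soon as the design allows for a disturbance, as in [1]. Suppose the tubes and membership sets are computed for a disturbance set contained in $[-\frac18,\frac18]^2$ with the origin in its interior, and the actual disturbance is zero. By (6), the constant tube remains feasible. Along sufficiently small trajectories no parameter is falsified, so $\Theta_k=\Theta$ and the two projections agree. The trajectories above can be taken arbitrarily small, so both theorems hold for that scheme too.

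## V. Conclusion

For adaptive tube MPC with an LMS estimate projected onto the prior set, the quadratic IH bound cannot be extended to any unbounded monotone weight. A second-order example converges arbitrarily slowly. With a diagonal terminal weight, the same plant has an infinite sum of state norms on an open set of initial conditions. Stronger guarantees therefore need further assumptions or a different estimator, such as the fully normalized one used for pole placement in [6]. It remains open whether arbitrarily slow convergence can occur when every model in $\Theta$ is controllable.

## Appendix: Proof of Lemma 1

Write $s_k=|[\xi_k]_j|$, $\lambda_k=\lambda(\vartheta_k)$, $\beta_0=b_j(\vartheta_0)$ and $\beta_{k+1}=b_j(\vartheta_k+F(\vartheta_k,\xi_k))$. Then $\beta_k=b_j(\vartheta_k)>0$ for $k<T$, and $\beta_T\le0$ if $T$ is finite. Note that $y<1$.

As long as the trajectory is in $\mathcal U$ and $k<T$, Prop. 1 gives $b_i(\vartheta_k)=0$, $|[\xi_{k+1}]_i|=\varepsilon$, and
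$$\tfrac12s_k^2-\tfrac72\varepsilon^2\le\beta_{k+1}-\beta_k\le\tfrac32s_k^2-\tfrac52\varepsilon^2,\tag{13}$$
$$|s_{k+1}-\lambda_ks_k|\le(1-\lambda_k)\tfrac\varepsilon2,\qquad\tfrac14\beta_k\le1-\lambda_k\le\min\{C\beta_k,\tfrac14\}.\tag{14}$$
Steps 1–3 are carried out up to a possible first exit from $\mathcal U$. Step 4 shows that there is none.

*Step 1: the phase $s_k>4\varepsilon$.* This inequality holds at $k=0$. During the phase, (13) and (14) give
$$\tfrac14s_k^2\le\beta_{k+1}-\beta_k\le\tfrac32s_k^2,\qquad c\beta_ks_k^2\le s_k^2-s_{k+1}^2\le C\beta_ks_k^2.$$
Thus $\beta_k$ increases and $s_k\le y$. Expanding $\beta_{k+1}^2-\beta_k^2$ yields
$$c(s_k^2-s_{k+1}^2)\le\beta_{k+1}^2-\beta_k^2\le C(s_k^2-s_{k+1}^2)+\tfrac32y^2(\beta_{k+1}-\beta_k).$$
Summing and using $\beta_0<y$,
$$c(y^2-s_k^2)\le\beta_k^2\le Cy^2+\tfrac32y^2\beta_k.$$
Hence $\beta_k\le Cy$ and $\sum_{l<k}s_l^2\le4\beta_k\le Cy$.

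If $\varepsilon=0$, then $s_{k+1}=\lambda_ks_k>0$, so the phase never ends and $T=\infty$. If $\varepsilon>0$, the bound on the sum forces it to end at some $k_1<T$. Then $s_{k_1}\le4\varepsilon\le y/2$, and so $cy\le\beta_{k_1}\le Cy$.

*Step 2: the phase $\varepsilon<s_k\le4\varepsilon$.* Here $|\beta_{k+1}-\beta_k|\le24\varepsilon^2$, and by (14),
$$s_{k+1}-\tfrac\varepsilon2\le\lambda_k\big(s_k-\tfrac\varepsilon2\big).$$
While $\beta_k\ge\beta_{k_1}/2$, one has $\lambda_k\le1-cy$, so the phase can last at most $C/y$ steps. In that many steps, $\beta_k$ changes by at most $C\varepsilon^2/y\le C\delta^2y$, which is less than $\beta_{k_1}/2$ for small $\delta$. The phase therefore ends at some $k_2<T$ with $cy\le\beta_{k_2}\le Cy$. It contributes at most $Cy$ to $\sum\|\xi_k\|^2$.

*Step 3: the phase $s_k\le\varepsilon$.* By (14), this inequality persists up to time $T$. Put $h=\varepsilon^2$. By (13),
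$$h\le\beta_k-\beta_{k+1}\le4h,\qquad\text{and hence}\qquad cy/h\le T-k_2\le Cy/h.\tag{15}$$
Throughout this phase, $\varepsilon\le\|\xi_k\|\le\sqrt2\,\varepsilon$. So it also contributes at most $Cy$.

*Step 4: no exit occurs.* Up to and including a first exit at a time $k\le T$, Steps 1–3 give
$$\|\xi_k\|\le2y,\qquad\|\vartheta_k-\vartheta_0\|\le C\sum_{l<k}\|\xi_l\|^2\le Cy.$$
For large $M$, the last inequality in (9) excludes an exit. This proves (a) and (b). For $\varepsilon>0$, the same bound keeps the point $\vartheta_T'=\vartheta_{T-1}+F(\vartheta_{T-1},\xi_{T-1})$ within distance $r$ of $\vartheta^\circ$.

*Step 5: the ratio at landing.* Let $\varepsilon>0$. In this step only, write $\vartheta_T$ for $\vartheta_T'$. This does not affect $w_T$. Put $\Gamma(\vartheta,w)=G(\vartheta,e_i+we_j)$. For $k_2\le k<T$ one has $|w_k|\le1$, and Prop. 1 gives
$$w_{k+1}=-\lambda_kw_k-(b_jg)(\vartheta_k),\qquad\vartheta_{k+1}=\vartheta_k+h\Gamma(\vartheta_k,w_k)+O(h^2).$$
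Define the smooth functions of $\vartheta$
$$\phi=-\frac{b_jg}{1+\lambda},\qquad\psi=-\frac{\partial_\vartheta\phi\cdot\Gamma(\vartheta,\phi)}{1+\lambda}.$$
Write $\phi_k,\psi_k$ for their values at $\vartheta_k$, and let $\zeta_k=w_k-\phi_k-h\psi_k$. Then
$$\begin{aligned}w_{k+1}&=\phi_k-\lambda_k(\zeta_k+h\psi_k),\\ \phi_{k+1}&=\phi_k-h(1+\lambda_k)\psi_k+O(h|\zeta_k|+h^2),\\ h\psi_{k+1}&=h\psi_k+O(h^2).\end{aligned}$$
The first line is exact, and the others follow from Taylor's formula. On subtracting the last two lines from the first, the terms in $h\psi_k$ cancel. This leaves
$$|\zeta_{k+1}|\le(\lambda_k+Ch)|\zeta_k|+Ch^2.\tag{16}$$

By (15), $\beta_{T-1-l}\ge lh$ for $0\le l<T-k_2$. For $0\le m\le T-k_2$ one has $hm\le C$, so (14) implies
$$\prod_{k=T-m}^{T-1}(\lambda_k+Ch)\le\exp\Big(-\frac{hm(m-1)}8+Chm\Big)\le C\exp\Big(-\frac{hm^2}8\Big).\tag{17}$$
Iterate (16), using (15), (17), $|\zeta_{k_2}|\le C$ and $\sum_{m\ge0}\exp(-hm^2/8)\le Ch^{-1/2}$. The result is
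$$|\zeta_T|\le C\big(\exp(-cy^2/\varepsilon^2)+\varepsilon^3\big).\tag{18}$$
Since $|\beta_T|\le4h$, also $|\phi_T|\le Ch$. Therefore, for small $\delta$,
$$|w_T|\le C\big(\delta^2+\exp(-c/\delta^2)\big)<\delta/2.\tag{19}$$

If $\kappa=0$, then $g\equiv0$ and $|w_{k+1}|=\lambda_k|w_k|>0$ for all $k<T$. So (d) follows from (15) and (17).

If $\kappa=\frac14$ and the landing is exact, then $b_j=0$, $\lambda=1$ and $\phi=0$ at $\vartheta_T$. Hence
$$\psi_T=\tfrac14\,g(\vartheta_T)\,b_j\big(\Gamma(\vartheta_T,0)\big).$$
The last factor is at most $-\frac52$ by (5), and $|g|\ge c$ by compactness. Now (e) follows from $w_T=h\psi_T+\zeta_T$ and (18).

*Step 6: the next start.* The actual state at time $T$ satisfies $b_j(\vartheta_T)=0$ and $0\le b_i(\vartheta_T)\le C\varepsilon^2$. Apply (13) and (14) for one step with $i$ and $j$ exchanged, and use (19). This gives
$$b_j(\vartheta_{T+1})=0,\qquad0<b_i(\vartheta_{T+1})\le C\varepsilon^2,\qquad y'\in[\varepsilon/2,\varepsilon],\qquad\varepsilon'=|w_T|\varepsilon.$$
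For small $\delta$ one has $C\varepsilon^2<y'$, and (19) gives $\varepsilon'<\delta y'$. Finally, for large $M$,
$$\|\vartheta_{T+1}-\vartheta_0\|+My'\le Cy+My/8\le My.$$
So (9) holds at time $T+1$ with $i$ and $j$ exchanged, which proves (c). ∎

## References

[1] M. Lorenzen, M. Cannon, and F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 103, 2019.

[2] F. Moreno-Mora, L. Beckenbach, and S. Streif. Performance bounds of adaptive MPC with bounded parameter uncertainties. *European Journal of Control*, article 100688, 2022.

[3] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer, and M. A. Müller. A robust adaptive model predictive control framework for nonlinear uncertain systems. arXiv:1911.02899.

[4] J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.

[5] M. Degner, R. Soloperto, M. N. Zeilinger, J. Lygeros, and J. Köhler. Adaptive economic model predictive control: Performance guarantees for nonlinear systems. arXiv:2412.13046.

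[6] D. E. Miller. Classical pole placement adaptive control revisited: Exponential stabilization. arXiv:1705.01494.

[7] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky, and T. E. Gibson. Convergence properties of adaptive systems and the definition of exponential stability. *SIAM Journal on Control and Optimization*, 56(4), 2018.

[8] M. Krstić. Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers. *IEEE Transactions on Automatic Control*, 41(6), 1996.

[9] S. Townley. An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate. *IEEE Transactions on Automatic Control*, 44(11), 1999.

[10] K. J. Åström and B. Wittenmark. Problems of identification and control. *Journal of Mathematical Analysis and Applications*, 34, 1971.

[11] B. D. Riedle and P. V. Kokotović. Integral manifolds of slow adaptation. *IEEE Transactions on Automatic Control*, 31(4), 1986.
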